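# When Extrapolation Forces Filter Equivariance

Claude

*Autonomous unpublished manuscript*

**Converses to amalgamation for languages of list functions**

## Abstract

Can a family of list programs be pinned down by small examples without having a symmetry? Lewis et al. showed that filter-equivariant (FE) functions are determined by lists with at most two unique elements, and asked whether larger classes have a similar property. We study this question for *languages*: classes of functions that fix the empty list, include the filters, and are closed under composition and concatenation.

Over an infinite set of values, we find all the polymorphic functions that can be added to `filter`, `nub` and `delete` while keeping the language determined by lists with boundedly many unique elements. They are the natural FE functions, up to an explicit family of modifications on inputs of length two. Among polymorphic functions that never duplicate an element, filters alone rule out amalgamation for all but the identity, reversal and the empty function.

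Finally, we consider languages containing every FE function. For each $k\ge2$, we show that such a language is determined by $k$ unique elements exactly when it respects a covering family of generalised filters, each retaining at most $k$ values. If it is also invariant under renaming an infinite set of values, it consists of the FE functions and nothing else.

## 1 Introduction

Kripke's "quus" agrees with addition on arguments below 57 and departs from it afterwards [Kri82]. Small examples cannot separate the two. A learner who wants a guarantee of extrapolation must therefore work in a class of hypotheses that has no such twins.

Lewis, Ghani, Dudzik, Perivolaropoulos, Pascanu and Veličković [LGD+25] found a class of this kind for lists. Their *filter-equivariant* (FE) functions include $\mathsf{sort}$ and $\mathsf{reverse}$. Their amalgamation theorem rebuilds any output of an FE function from its outputs on the sublists with two unique elements. They end by asking whether the FEs are in some sense the largest class determined by base cases, and how to characterise the classes determined by $k$ unique elements. Both questions ask for a converse: is symmetry *necessary* for extrapolation?

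Some closure assumption is needed, since a class with one member extrapolates from no examples at all. We take two closure properties that the FEs enjoy, composition and concatenation. A class with both properties that contains the filters will be called a *language*.

To see what can go wrong in a language, consider $\mathsf{tail}$, with $\mathsf{tail}\,[\,]=[\,]$, and define
$$P_1=\mathsf{filter}\,(=1),\qquad P_{n+1}=\mathsf{tail}\cdot\big(P_n\mathbin{+\!\!+}\mathsf{filter}\,(=n+1)\big).$$
On an input without repetitions, $P_{57}$ returns $[57]$ if all of $1,\dots,57$ are present, and $[\,]$ otherwise. One innocent primitive has let us program a quus. We determine how general this phenomenon is. Throughout, list functions send $[\,]$ to $[\,]$.

1. **Polymorphic functions (Theorem 4.2).** Suppose there are infinitely many values. A polymorphic function lies in a language that contains $\mathsf{nub}$ and $\mathsf{delete}$ and is determined by boundedly many unique elements if and only if it is a *near-NFE*. This is a natural FE function, possibly modified in a prescribed way on lists of length two. For such a primitive, four unique elements suffice. For any other, no number does.

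2. **Filters alone (Theorem 4.6).** Again over infinitely many values, only three polymorphic functions that never duplicate an element lie in any language with an amalgamation rule. They are $\mathsf{identity}$, $\mathsf{reverse}$ and the empty function. This excludes $\mathsf{swapPairs}$ and $\mathsf{swapBlocks}$, two non-FE examples discussed in [LGD+25].

3. **Arbitrary functions (Theorem 3.6).** Suppose a language contains $\mathsf{nub}$ and $\mathsf{delete}$, treats infinitely many values uniformly, and is determined by boundedly many unique elements. Then each of its members agrees with an FE function on the rearrangements of any given list.

4. **Larger classes (Theorems 5.2 and 5.4).** For each $k\ge2$, we characterise by an equivariance condition the languages that contain all FEs and are determined by $k$ unique elements. The only one that treats infinitely many values uniformly is the class of FEs itself.

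Earlier work gives sufficient conditions for small tests to be complete. Parametricity [Wad89] can reduce the element types that need testing [Voi08, BJC10], and [LGD+25] adds filter symmetry. Cégielski, Grigorieff and Guessarian [CGG16] describe the functions on words over at least three letters that preserve every congruence. Our Theorem 5.2 runs in the other direction, deriving preserved congruences from an extrapolation property. In machine learning, Chen, Ma and Li [CML25] and Yang et al. [YBZ+26] study the training length needed to identify a program as a function of its size. We ask, as amalgamation does, for a bound that is independent of the program.

Our proofs chain a single violation of equivariance through many values. This idea is in the spirit of Barrington's simulation of conjunctions by products [Bar89], and of the use of absorbing polynomials of large arity in universal algebra [AM10]. We need no results from those papers.

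## 2 Languages of list functions

Fix a set $X$ of at least two *values*. We write lists as words, so that $aab=[a,a,b]$. A *list function* is a function $f:[X]\to[X]$ with $f([\,])=[\,]$. Composition is written $f\cdot g$, and concatenation is $(f\mathbin{+\!\!+}g)(w)=f(w)\,g(w)$.

For $S\subseteq X$, let $\pi_S=\mathsf{filter}\,(\in S)$ keep the values in $S$. We abbreviate $\pi_{\{a\}}$ and $\pi_{\{a,b\}}$ to $\pi_a$ and $\pi_{ab}$, and write $w-y$ for $w$ with every $y$ removed. A *pair* is a two-element subset of $X$.

Let $\#_xw$ count the occurrences of $x$ in $w$. The function $x\mapsto\#_xw$ is the *bag* of $w$, and lists with the same bag are *anagrams*. A list is *simple* if it has no repeated values.

### 2.1 Equivariance to filter and map

Following [LGD+25], $f$ is **FE** if $f\cdot\pi_S=\pi_S\cdot f$ for all $S$. It is **map-equivariant**, or polymorphic, if it commutes with $\mathsf{map}\ \psi$ for all $\psi:X\to X$. It is **NFE** if it is both. A map-equivariant function creates no new values: a value absent from the input can be moved by a map that fixes the input.

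The FEs are closed under composition and concatenation. They include the filters, $\mathsf{sort}$, $\mathsf{reverse}$, and the following functions:

- $\mathsf{inflate}\ r$, which replaces each entry by $r$ copies of it;
- $\mathsf{nub}$, which keeps the first occurrence of each value;
- $\mathsf{delete}\ x$, which removes the first occurrence of $x$, if there is one.

The last two let us inspect an output. Given distinct values $a,b$, put
$$\mathsf{sel}_{ij}=\mathsf{nub}\cdot(\mathsf{delete}\ a)^{i-1}\cdot(\mathsf{delete}\ b)^{j-1}\cdot\pi_{ab}.$$
If $1\le i\le\#_aw$ and $1\le j\le\#_bw$, then $\mathsf{sel}_{ij}(w)$ is $ab$ or $ba$, according to the order of the $i$th $a$ and the $j$th $b$ in $w$. We call this a *comparison* of $w$. Two distinct anagrams over $\{a,b\}$ differ in some comparison, as their first differing position shows.

For a graph $\Gamma=(D,E)$ with $D\subseteq X$, write $u\equiv_\Gamma v$ if
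$$\#_xu=\#_xv\ \text{ for all }x\in D,\qquad \pi_eu=\pi_ev\ \text{ for all }e\in E.$$
The next statement is the projection lemma of trace theory [CP85]. We include its short proof.

**Lemma 2.1.** *If $u\equiv_\Gamma v$, then $\pi_Dv$ can be turned into $\pi_Du$ by swapping adjacent distinct values that do not form an edge. In particular, a list is determined by its projections to pairs.*

**Proof:** We may assume that $u$ and $v$ are nonempty lists over $D$. Let $x$ be the first entry of $u$, and write $v=pxq$ with no $x$ in $p$. No value $y$ of $p$ is joined to $x$, since $\pi_{xy}u$ starts with $x$ and $\pi_{xy}v$ starts with $y$. Move $x$ to the front of $v$, cancel it, and use induction. For the last statement, take the complete graph on $X$. $\square$

### 2.2 How to specify extrapolation without a symmetry?

**Definition 2.2.** A **language** is a set of list functions that contains every filter and is closed under composition and concatenation. It is **standard** if it also contains $\mathsf{nub}$ and every $\mathsf{delete}\ x$.

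We also call the members of a language *programs*, although they need not be computable. Every language contains the identity $\pi_X$ and the empty function $\pi_\emptyset$.

**Definition 2.3.** Let $L$ be a set of list functions.

- $L$ is **$k$-determined** if any two members that agree on all lists with at most $k$ unique elements are equal.
- $L$ is **$k$-amalgamable** if, for every list $w$, any two members that agree on all the lists $\pi_Sw$ with $|S|\le k$ also agree on $w$.

The second property implies the first. It says that some rule, shared by all $f\in L$, recovers $f(w)$ from $w$ and the outputs on its small filtered sublists. We put no restriction on that rule. The FEs form a standard 2-amalgamable language; this follows from Lemma 2.1 and is the content of [LGD+25, Theorem 5.3].

Some results require that the language has no preferred values. *Renaming* $f$ by a permutation $\gamma$ of $X$ gives $(\mathsf{map}\ \gamma)\cdot f\cdot(\mathsf{map}\ \gamma^{-1})$.

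**Definition 2.4.** A language is **uniform** if $X$ is infinite and the language is closed under renaming by a group $G$ with the following property. Whenever $e,e'\subseteq X$ are both singletons or both pairs, $x\notin e$, and $K\subseteq X$ is finite, some $\gamma\in G$ satisfies $\gamma e=e'$ and $\gamma x\notin K$.

The group of all permutations of an infinite set has this property. So does the group of increasing bijections of $\mathbb Q$, which covers languages generated by comparison-based functions such as $\mathsf{sort}$. Individual members of a uniform language need not commute with renaming.

## 3 Analysing extrapolating languages

### 3.1 Hiding a difference

The program $P_{57}$ differs from the empty function, but on simple lists the difference is visible only when 57 particular values are present. We now introduce notation for such hidden differences in a language $L$.

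Write $P\Downarrow u$ if there is a finite set $M$ such that $P(w)=u$ for every simple list $w$ containing all values of $M$. For $u=x_1\cdots x_n$, the program
$$\widehat u=\pi_{x_1}\mathbin{+\!\!+}\cdots\mathbin{+\!\!+}\pi_{x_n}$$
lies in $L$ and satisfies $\widehat u\Downarrow u$. For empty $u$ we take $\widehat u=\pi_\emptyset$.

**Definition 3.1.** For finite $K\subseteq X$, write $u\approx_Kv$ if there are programs $P\Downarrow u$ and $Q\Downarrow v$ in $L$ that agree on every simple list missing some value of $K$. The language is **deceptive** if, for arbitrarily large $K$, there are distinct lists with $u\approx_Kv$.

**Lemma 3.2.** *The relation $\approx_K$ is reflexive and symmetric, and is preserved by concatenating lists and by applying members of $L$. A deceptive language is not $k$-amalgamable for any $k$. If it contains $\mathsf{nub}$, it is not $k$-determined for any $k$.*

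**Proof:** Reflexivity is witnessed by $\widehat u$, and symmetry is clear. For preservation, concatenate the witnesses or apply the given member to their outputs.

Now let $P,Q$ witness $u\approx_Kv$, where $u\ne v$ and $|K|>k$. They differ on some simple list $w$. They agree on every $\pi_Sw$ with $|S|\le k$, since that list misses a value of $K$. Moreover, $P\cdot\mathsf{nub}$ and $Q\cdot\mathsf{nub}$ differ on $w$ and agree on all lists with at most $k$ unique elements. $\square$

Say that $f$ has **local counts** if $\#_xf(w)=\#_xf(\pi_xw)$ for all $x$ and $w$. In the terminology of [LGD+25], such a function has an occurrence function. It creates no new values, because $f([\,])=[\,]$. Local counts are preserved by composition and concatenation. A language has local counts if all its members do.

**Lemma 3.3.** *Suppose $L$ has local counts, $P,Q\in L$, $P\Downarrow u$ and $Q\Downarrow v$. If $w$ is simple, with set of values $S$, then $P(w)$ is an anagram of $\pi_Su$. Consequently, if $u,v$ are anagrams over $\{a,b\}$, then $P$ and $Q$ agree on simple lists that miss $a$ or $b$.*

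**Proof:** Values outside $S$ do not occur in $P(w)$. For $x\in S$, we have $\#_xP(w)=\#_xP([x])$. This equals $\#_xu$, as we see by evaluating $P$ on a simple list containing $x$ and the set $M$. For the consequence, anagrams with at most one unique element are equal. $\square$

### 3.2 Relaying counts and orders

A failure of equivariance lets information pass from one value to another. After renaming, we can use it repeatedly to pass a difference through many values. If any of them is missing, the difference is lost. The second alternative in each of the next two lemmas is for use in Section 4.3.

**Lemma 3.4.** *Let $L$ be uniform. Suppose that $\#_af(u)\ne\#_af(u-y)$ for some $f\in L$, some list $u$ and distinct values $a,y$. Then $L$ is deceptive, provided that either*

1. *$L$ is standard, or*
2. *no member of $L$ creates new values, and the two counts are $0$ and $1$.*

**Proof:** We construct relations $[x]\approx_K[\,]$ with $K$ arbitrarily large. To start, $\pi_y$ and $\pi_\emptyset$ witness $[y]\approx_{\{y\}}[\,]$.

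Suppose $[x]\approx_K[\,]$. By uniformity, we may rename $f,u,y,a$ together so that $y=x$ and $a\notin K$. Concatenating entry by entry gives $u\approx_Ku-y$. Applying $\pi_a\cdot f$ gives $a^m\approx_Ka^{m'}$ for some $m<m'$.

In case 2 this says $[\,]\approx_K[a]$. Both witnesses finish by applying $\pi_a$, so both return $[\,]$ on lists missing $a$.

In case 1, apply $\mathsf{nub}\cdot(\mathsf{delete}\ a)^m$. We obtain $[\,]\approx_K[a]$, with witnesses that only ever return $[\,]$ or $[a]$. Replace each witness $R$ by $(\mathsf{delete}\ a)\cdot(\pi_a\mathbin{+\!\!+}R)$. This equals $R$ on simple lists containing $a$, and returns $[\,]$ on lists missing $a$.

In both cases $[a]\approx_{K\cup\{a\}}[\,]$, which completes the induction. $\square$

**Lemma 3.5.** *Let $L$ be uniform with local counts. Suppose that*
$$\pi_ef(p\,cd\,q)\ne\pi_ef(p\,dc\,q)$$
*for some $f\in L$, lists $p,q$, values $c,d$ and a pair $e\ne\{c,d\}$. Then $L$ is deceptive, provided that either $L$ is standard or the two displayed outputs have length two.*

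**Proof:** Write $e=\{a,b\}$ with $a\notin\{c,d\}$. We construct relations $xx'\approx_Kx'x$ with $x\ne x'$ and $K$ arbitrarily large. To start, $\widehat{cd}$ and $\widehat{dc}$ witness $cd\approx_{\{c,d\}}dc$.

Suppose $xx'\approx_Kx'x$. Rename the data in the hypothesis so that $\{c,d\}=\{x,x'\}$ and $a\notin K$. By Lemma 3.2,
$$\pi_ef(p\,cd\,q)\approx_K\pi_ef(p\,dc\,q).$$
By local counts, these distinct lists are anagrams. Either they already are $ab$ and $ba$, or a suitable $\mathsf{sel}_{ij}\in L$ turns them into $ab$ and $ba$. Thus $ab\approx_Kba$. By Lemma 3.3, the witnesses also agree on simple lists missing $a$, so $ab\approx_{K\cup\{a\}}ba$. $\square$

### 3.3 Equivariance on each bag

We can now prove our first converse.

**Theorem 3.6.** *Let $L$ be a uniform standard language that is $k$-determined for some $k$. Every $f\in L$ has the following properties.*

1. *It has local counts.*
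2. *If $u,v$ are anagrams and $\pi_eu=\pi_ev$ for a pair $e$, then $\pi_ef(u)=\pi_ef(v)$.*
3. *For every bag $\beta$, some FE function agrees with $f$ on all lists with bag $\beta$.*

Property 2 is Arrow's independence of irrelevant alternatives [Arr51], for rankings in which an alternative may appear several times. Here it is a conclusion rather than an axiom.

**Proof:** By Lemma 3.2, $L$ is not deceptive. Lemma 3.4 shows that removing any value other than $a$ from the input leaves the output count of $a$ unchanged. Removing them all gives property 1.

For property 2, apply Lemma 2.1 to the graph on $X$ whose only edge is $e$. It connects $u$ and $v$ by adjacent swaps of pairs other than $e$. By Lemma 3.5, none of these changes the value of $\pi_e\cdot f$.

For property 3, let $w$ be any list and put $A=A(w)=\{x:\#_xw=\beta(x)>0\}$. Choose a list $w'$ with bag $\beta$ and $\pi_Aw'=\pi_Aw$, and define
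$$h(w)=\pi_Af(w').$$
By properties 1 and 2 and Lemma 2.1, this does not depend on the choice of $w'$. We have $A(\pi_Sw)=A\cap S$, and the same $w'$ is a valid choice for $\pi_Sw$. Hence $h(\pi_Sw)=\pi_Sh(w)$, so $h$ is FE. If $w$ has bag $\beta$, we may take $w'=w$. Since $f$ creates no new values, this gives $h(w)=f(w)$. $\square$

The FE function in property 3 can depend on the bag, as Example 4.8 will show. In the next section we determine exactly how much of this freedom remains for polymorphic functions.

## 4 Characterising the map equivariants that extrapolate

Throughout this section, $X$ is infinite.

A *block* of width $r\ge1$ is either the forward block $\mathsf{inflate}\ r$ or the backward block $\mathsf{reverse}\cdot(\mathsf{inflate}\ r)$. A *block function* $T$ is a concatenation of finitely many blocks, possibly none. Its width $\kappa$ is the sum of their widths. Block functions are NFEs; they are the functions in the inductive characterisation of [LGD+25, Section 3.2].

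The blocks divide $1,\dots,\kappa$ into consecutive intervals. We say that $i$ and $j$ *lie in the same block* if they belong to the same interval.

**Definition 4.1.** A map-equivariant function $g$ is a **near-NFE** if there is a block function $T$ such that:

- $g(w)=T(w)$ whenever the length of $w$ is not two;
- for $a\ne b$, the list $g(ab)$ is an anagram of $T(ab)$, and $\mathsf{sel}_{ij}\,g(ab)=\mathsf{sel}_{ij}\,T(ab)$ whenever $i,j$ lie in the same block.

For example, let $g(w)=ww$, except that $g(ab)=aabb$ on lists of length two. This is a near-NFE for $T=\mathsf{identity}\mathbin{+\!\!+}\mathsf{identity}$, and it is not FE.

**Theorem 4.2.** *Let $X$ be infinite. A map-equivariant function belongs to a standard language that is $k$-determined for some $k$ if and only if it is a near-NFE.*

*Moreover, the standard language generated by all near-NFEs together with $\mathsf{sort}$, for any linear order on $X$, is 4-amalgamable.*

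### 4.1 Near-NFEs extrapolate

Let $L_0$ be the language in the second part of the theorem. It has local counts because its generators do. We show that each comparison in an output can be recovered by keeping just one further value.

**Lemma 4.3.** *Let $f\in L_0$, let $a\ne b$, and let $1\le i\le\#_af(w)$ and $1\le j\le\#_bf(w)$. There is a value $y$ such that*
$$\mathsf{sel}_{ij}\,f(\pi_Sw)=\mathsf{sel}_{ij}\,f(w)\qquad\text{for all }S\supseteq\{a,b,y\}.$$

**Proof:** Fix $w,a,b$, and regard comparisons as functions of $S\supseteq\{a,b\}$. Call $y$ a *certificate* for the comparison. Any value certifies a constant comparison.

Since $(f\mathbin{+\!\!+}f')\cdot h=(f\cdot h)\mathbin{+\!\!+}(f'\cdot h)$, every member of $L_0$ is built from the identity by concatenating programs and applying generators to their outputs. We use induction on this construction. By local counts, the numbers of $a$'s and $b$'s at every stage are independent of $S$.

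The comparisons of the identity are constant. Each comparison of $f\mathbin{+\!\!+}f'$ is constant, or is a fixed comparison of $f$ or $f'$. After applying a filter, $\mathsf{nub}$, $\mathsf{delete}\ x$ or $\mathsf{sort}$ to $f$, each comparison is constant or is a fixed comparison of $f$. So certificates exist in these cases.

It remains to consider $g\cdot f$, where $g$ is a near-NFE with block function $T$. Put $u=f(w)$ and $u_S=f(\pi_Sw)$, so that $u_S$ is an anagram of $\pi_Su$. Both $a$ and $b$ occur in $u$, or there would be no comparison to consider.

A comparison of $T(u_S)$ between entries produced by different blocks is constant. A comparison within a block is a fixed comparison of $u_S$, or its opposite. Thus all comparisons of $T(u_S)$ have certificates. If $\pi_{ab}u$ has length greater than two, then $g(u_S)=T(u_S)$ for all $S$, and we are done.

Otherwise $a$ and $b$ occur once each in $u$, and there are three cases.

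- If $i,j$ lie in the same block, the comparison of $g(u_S)$ equals that of $T(u_S)$ for all $S$, by Definition 4.1.
- If they lie in different blocks and $u$ contains a third value $y$, then $g(u_S)=T(u_S)$ whenever $y\in S$. The comparison is constant on these sets, so $y$ is a certificate.
- If $u$ contains no third value, every $u_S$ is $ab$ or $ba$. A certificate for this single comparison determines $g(u_S)$. $\square$

Now suppose that $f,f'\in L_0$ agree on all $\pi_Sw$ with $|S|\le4$. Singleton sets $S$ show that $f(w)$ and $f'(w)$ are anagrams. For any comparison, choose certificates $y$ for $f$ and $y'$ for $f'$. The set $S=\{a,b,y,y'\}$ shows that this comparison is the same in $f(w)$ and $f'(w)$. Hence all their projections to pairs agree, and $f(w)=f'(w)$.

This proves the second part of Theorem 4.2, and with it the "if" direction.

### 4.2 No other map equivariant does

We first find the shape of a function at one fixed length.

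**Lemma 4.4.** *Let $g$ be map-equivariant. Suppose that each value of a simple list $w$ occurs exactly $\kappa$ times in $g(w)$. Suppose also that $\pi_eg(p\,cd\,q)=\pi_eg(p\,dc\,q)$ whenever $p\,cd\,q$ is simple and $e\ne\{c,d\}$ is a pair. Then, for each $n\ge3$, $g$ agrees on lists of length $n$ with a block function $T_n$ of width $\kappa$.*

**Proof:** Let $w$ be simple of length $n$, with $a$ before $b$. We can bring $a$ and $b$ to the front without swapping them with each other. By map equivariance, it follows that
$$\pi_{ab}\,g(w)=\tau(a,b),$$
where $\tau$ is a word in two variables that depends only on $n$. Each variable occurs $\kappa$ times.

Choose values $x,y,z$ occurring in this order in $w$, and let $u=\pi_{\{x,y,z\}}g(w)$. Its three projections to pairs are $\tau(x,y)$, $\tau(y,z)$ and $\tau(x,z)$.

Suppose $\tau(a,b)$ begins with $a^rb$, where $r\ge1$. Exactly $r$ copies of $x$ precede the first $y$ in $u$, and exactly $r$ copies of each of $x,y$ precede the first $z$. So $u$ begins with $x^ry^rz$, and therefore $\tau(a,b)$ begins with $a^rb^r$. The two projections involving $z$ now show that $u$ begins with $x^ry^rz^r$. Symmetrically, if $\tau(a,b)$ begins with $b^ra$, then it begins with $b^ra^r$, and $u$ begins with $z^ry^rx^r$.

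Remove these prefixes and repeat. We find that $\tau(a,b)=T_n(ab)$ for a block function $T_n$ of width $\kappa$. Since $T_n$ is FE, Lemma 2.1 gives $g(w)=T_n(w)$. Every list of length $n$ is the image of a simple list under a map, so the equality holds for all such lists. $\square$

Next we describe two ways in which a change of behaviour between lengths can be amplified.

**Lemma 4.5.** *Let $L$ be uniform with local counts, let $H\in L$, and let $a\ne b$. Each of the following conditions makes $L$ deceptive.*

*(a) We have $H(ab)=H(ba)$, but $\{H(aby),H(bay)\}=\{ab,ba\}$ for some $y\notin\{a,b\}$.*

*(b) There are distinct anagrams $u,v$ over $\{a,b\}$ such that $s\mapsto H(s)$ is a permutation of $\{u,v\}$, while $s\mapsto H(sq)$ is the other permutation for every nonempty simple list $q$ avoiding $a,b$.*

**Proof:** (a) Start from $ab\approx_{\{a,b\}}ba$. Suppose $P,Q$ witness $ab\approx_Kba$. Rename $H$, preserving $\{a,b\}$, so that $y\notin K$. Put
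$$P'=H\cdot(P\mathbin{+\!\!+}\pi_y),\qquad Q'=H\cdot(Q\mathbin{+\!\!+}\pi_y).$$
In some order, these again witness $ab\approx_Kba$. Let $w$ be simple and miss $y$. By Lemma 3.3, either $P(w)=Q(w)$ or both lie in $\{ab,ba\}$. In either case $P'(w)=Q'(w)$. So $ab\approx_{K\cup\{y\}}ba$, and we can iterate.

(b) Let $Y$ be any nonempty finite set avoiding $a,b$. Start with $P=\widehat u$. For each subset $A\subseteq Y$ in turn, replace $P$ by $H\cdot(P\mathbin{+\!\!+}\pi_A)$.

Let $w$ be a simple list that contains $a,b$ and misses exactly $d$ values of $Y$. Then $\pi_Aw$ is empty for $2^d$ subsets $A$. So the first permutation is applied $2^d$ times and the second $2^{|Y|}-2^d$ times. If $d\ge1$, both numbers are even and $P(w)=u$. If $d=0$, both are odd and $P(w)=v$.

Thus $P\Downarrow v$. By Lemma 3.3, $P$ also agrees with $\widehat u$ on simple lists missing $a$ or $b$. Hence $u\approx_Yv$. $\square$

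**Proof of the "only if" direction of Theorem 4.2:** Let $g$ be the given function and let $L$ be the standard language it generates. This language is $k$-determined, being contained in one that is, so it is not deceptive. It is uniform, because its set of generators is closed under all renamings.

By map equivariance, $g([x])=x^\kappa$ for some $\kappa$ independent of $x$. Theorem 3.6 and Lemma 4.4 give block functions $T_n$ of width $\kappa$ for all $n\ge3$.

*Step 1: $T_n=T_{n+1}$ for every $n\ge3$.* Fix distinct values $a,b,y$ and put $m=n-1\ge2$. For $1\le t\le m$ and $s\in\{ab,ba\}$, let
$$w_t(s)=a^{t-1}\,s\,a^{m-t}.$$
This list has length $n$. For a block function $T$ of width $\kappa$, let $I_t(T)$ be the set of indices $(i,j)$ of comparisons that differ between $T(w_t(ab))$ and $T(w_t(ba))$. The program
$$H=\mathsf{sel}_{ij}\cdot g\cdot\big(\widehat{a^{t-1}}\mathbin{+\!\!+}\pi_{ab}\mathbin{+\!\!+}\widehat{a^{m-t}}\mathbin{+\!\!+}\pi_y\big)$$
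satisfies $H(s)=\mathsf{sel}_{ij}\,T_n(w_t(s))$ and $H(sy)=\mathsf{sel}_{ij}\,T_{n+1}(w_t(s))$. The second equation uses that $T_{n+1}$ is FE. Lemma 4.5(a) therefore gives
$$I_t(T_{n+1})\subseteq I_t(T_n)\qquad\text{for all }t.\tag{1}$$

Consider a block of $T$ with width $r$, preceded by blocks of total width $\ell$. Put $t^*=t$ if the block is forward and $t^*=m+1-t$ if it is backward. Changing $s$ moves the first $b$ of this block past exactly the copies of the $t$th input $a$ in the same block. Hence
$$(m\ell+i,\ \ell+1)\in I_t(T)\quad\Longleftrightarrow\quad (t^*-1)r<i\le t^*r.\tag{2}$$

Suppose $T_n\ne T_{n+1}$. As their total widths agree, there is a first place where their blocks differ. Let these blocks have widths $r$ and $r'$ respectively.

Choose $t$ so that $t^*=1$ for the block of $T_{n+1}$. By (1) and (2) with $i=1$, we also have $t^*=1$ for the block of $T_n$. Since $m\ge2$, the two blocks have the same direction. Taking $i=r'$ gives $r'\le r$. Now choose $t$ so that $t^*=2$, and take $i=r'+1$. This gives $r<r'+1$. The blocks are therefore equal, a contradiction.

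*Step 2: short lists.* Let $T$ be the common block function. It agrees with $g$ at lengths zero and one, and $g(ab)$ is an anagram of $T(ab)$ by local counts.

Let $i,j$ lie in the same block and put $H=\mathsf{sel}_{ij}\cdot g$. For $s\in\{ab,ba\}$ and every nonempty simple $q$ avoiding $a,b$, we have $H(sq)=\mathsf{sel}_{ij}\,T(s)$. As a function of $s$, this is a permutation of $\{ab,ba\}$.

The function $s\mapsto H(s)$ also maps $\{ab,ba\}$ into itself. By Lemma 4.5(a) it is not constant, and by Lemma 4.5(b) it is not the other permutation. So $\mathsf{sel}_{ij}\,g(ab)=\mathsf{sel}_{ij}\,T(ab)$, and $g$ is a near-NFE. $\square$

### 4.3 Doing without nub and delete

We used $\mathsf{nub}$ and $\mathsf{delete}$ to pick out individual copies of a value. For a function that makes no copies, we can rule out amalgamation without them.

**Theorem 4.6.** *Let $X$ be infinite, and let $g$ be a map-equivariant function that sends simple lists to simple lists. Then $g$ belongs to a language that is $k$-amalgamable for some $k$ if and only if $g$ is $\mathsf{identity}$, $\mathsf{reverse}$ or the empty function.*

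**Proof:** These three functions are FE. Conversely, let $L$ be the language generated by $g$. It is uniform, creates no new values, and is not deceptive.

By Lemma 3.4(2), each value of a simple input is output the same number $\kappa\in\{0,1\}$ of times as on a singleton input. If $\kappa=0$, map equivariance makes $g$ the empty function. If $\kappa=1$, then $g$ permutes every input, so $L$ has local counts.

In the latter case, Lemmas 3.5 and 4.4 show that $g$ is the identity or reversal at each length $n\ge3$. This also holds at length two, by map equivariance. Call each length $n\ge2$ forward or backward accordingly. We must show that the direction never changes.

Suppose there is a last change, between $n$ and $n+1$. Then Lemma 4.5(b) applies with $H=\pi_{ab}\cdot g$, $u=a^{n-1}b$ and $v=ba^{n-1}$, a contradiction.

Suppose instead that there are infinitely many changes. For arbitrarily large sets $K\supseteq\{a,b\}$, we construct a program $P$ with two properties:

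- $P\Downarrow u$ for a list $u$ over $\{a,b\}$ that is not a palindrome;
- $P(w)$ is a palindrome for every simple $w$ missing a value of $K$.

Start with $P=\widehat{ab}$ and $K=\{a,b\}$. Given $P$, $u$ and $K$, choose a backward length $n\ge2\,\mathsf{len}\,u$ such that $n+1$ is forward, and choose $y\notin K$. Put $r=n-2\,\mathsf{len}\,u$ and
$$P'=P\mathbin{+\!\!+}\widehat{a^r}\mathbin{+\!\!+}P,\qquad P''=P'\mathbin{+\!\!+}\big(\pi_{ab}\cdot g\cdot(P'\mathbin{+\!\!+}\pi_y)\big).$$

Let $w$ be simple. If it misses $a$ or $b$, these outputs have at most one unique element and are palindromes. Otherwise $z=P'(w)$ has length $n$ by Lemma 3.3, and it is a palindrome exactly when $P(w)$ is. If $w$ misses $y$, then $P''(w)=z\,\mathsf{reverse}(z)$, a palindrome. If $w$ contains $y$, then $P''(w)=zz$, which is a palindrome exactly when $z$ is. So $P''$ has both properties for $K\cup\{y\}$.

At each stage, $P'$ and $g\cdot P'$ agree on simple lists missing a value of $K$, because $g$ fixes palindromes. They therefore witness $ua^ru\approx_K\mathsf{reverse}(ua^ru)$. These two lists are distinct, so $L$ is deceptive, a contradiction. $\square$

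Thus no amalgamable language over infinitely many values contains $\mathsf{tail}$, $\mathsf{take}\ r$ for $r\ge1$, rotation by one place, $\mathsf{swapPairs}$ or $\mathsf{swapBlocks}$. Two examples mark the limits of our results.

**Example 4.7.** The word "standard" cannot be removed from Theorem 4.2. Let $g(w)=www$, except that $g(ab)=ababba$ on lists of length two. This is not a near-NFE.

Nevertheless, Lemma 4.3 holds in the language generated by $g$ and the filters. The only step to reconsider is the one where $a,b$ occur once each in $u$. As $g$ never outputs a value exactly once, induction on the program shows that their order in $u_S$ is independent of $S$. Any third value of $u$ is then a certificate; if there is none, the comparison is constant. The language is therefore 4-amalgamable.

**Example 4.8.** The dependence on the bag in Theorem 3.6 can persist at all lengths. On $X=\mathbb Q$, let $g$ sort in increasing order at even lengths and in decreasing order at odd lengths. The standard language it generates is uniform and has local counts.

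The induction of Lemma 4.3 shows that each comparison, encoded as a bit, has the form
$$\epsilon+\sum_{x\in S\setminus\{a,b\}}c_x\pmod 2,$$
where $c_x=0$ for values outside $w$. Such an expression is determined by the sets $S$ of size at most three. So this language is 3-amalgamable.

## 5 Amalgamation from $k$ unique elements

We turn to languages that contain *all* the FEs. Now $X$ is again any set with at least two values, and we assume neither polymorphism nor uniformity.

### 5.1 Generalised filters

A graph $\Gamma=(D,E)$ gives a quotient map $q_\Gamma:[X]\to[X]/{\equiv_\Gamma}$ onto a trace monoid. We view it as a generalised filter. It forgets the values outside $D$, and it also forgets swaps of adjacent values that are not joined by an edge.

**Definition 5.1.** A list function $f$ **respects** $\Gamma$ if $u\equiv_\Gamma v$ implies $f(u)\equiv_\Gamma f(v)$. A **$k$-cover** is a family of graphs on subsets of $X$, each with at most $k$ vertices, such that every pair is an edge of some graph in the family.

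Respecting $\Gamma$ is an equivariance condition: it says that $q_\Gamma\cdot f=\bar f\cdot q_\Gamma$ for some $\bar f$. If $\Gamma$ is complete and $f$ creates no new values, it says precisely that $f$ commutes with $\pi_D$. The functions respecting any given family of graphs form a language containing the FEs.

**Theorem 5.2.** *Let $k\ge2$, and let $L$ be a language containing every FE function. The following are equivalent:*

1. *$L$ is $k$-determined;*
2. *$L$ is $k$-amalgamable;*
3. *there is a $k$-cover whose graphs are respected by every member of $L$.*

**Proof:** Assume 3. For a pair $e$, choose a graph $(D,E)$ of the cover with $e\in E$. The lists $w$ and $\pi_Dw$ are equivalent for this graph, so
$$\pi_ef(w)=\pi_ef(\pi_Dw)\qquad\text{for all }f\in L.\tag{3}$$
Lemma 2.1 gives 2, and 2 implies 1.

Assume 1 and fix a pair $e=\{a,b\}$. We construct a graph for $e$. Write $u\sim v$ if $\pi_ef(u)=\pi_ef(v)$ for all $f\in L$. This equivalence relation is preserved by every member of $L$. Define
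$$D=\{y: w\not\sim w-y\text{ for some }w\},\qquad E=\{\{c,d\}:p\,cd\,q\not\sim p\,dc\,q\text{ for some }p,q\}.$$
Taking $f$ to be the identity shows that $e\in E$.

Removing values one at a time shows that $w\sim\pi_Dw$ for every $w$. It follows that every pair in $E$ lies inside $D$, so $\Gamma=(D,E)$ is a graph. It also follows that the witnesses $w,p,q$ can be chosen over $D$. By Lemma 2.1,
$$u\equiv_\Gamma v\quad\Longrightarrow\quad u\sim v.\tag{4}$$

*Step 1: $|D|\le k$.* Suppose that $D$ contains distinct values $y_1,\dots,y_{k-1}$ outside $e$. For each $t$, choose $f_t\in L$ and $w_t$ with $\pi_ef_t(w_t)\ne\pi_ef_t(w_t-y_t)$. Put
$$F_{2t-1}=\pi_e\cdot f_t\cdot\widehat{w_t},\qquad F_{2t}=\pi_e\cdot f_t\cdot\widehat{w_t-y_t}.$$
These two programs agree on lists missing $y_t$. They differ on simple lists containing all values of $w_t$.

We record all their outputs in one list over $e$:
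$$W=\widehat{ab}\mathbin{+\!\!+}\big((\mathsf{inflate}\ 2)\cdot F_1\big)\mathbin{+\!\!+}\widehat{ab}\mathbin{+\!\!+}\cdots\mathbin{+\!\!+}\big((\mathsf{inflate}\ 2)\cdot F_{2k-2}\big)\mathbin{+\!\!+}\widehat{ab}.$$
There are $2k-1$ separators $\widehat{ab}$. Let $z$ be the list with $W\Downarrow z$, and suppose $w$ is simple with $W(w)=z$.

Both $a$ and $b$ occur an odd number of times in $z$. The inflated parts contribute even counts, so $w$ must contain both. Cut $W(w)$ into consecutive pieces of length two. The pieces $ab$ are exactly the separators, so each $F_i(w)$ can be read from $z$. Hence $F_{2t-1}(w)\ne F_{2t}(w)$ for every $t$. Thus $w$ contains all $k+1$ values $a,b,y_1,\dots,y_{k-1}$.

Let $h_0=\mathsf{nub}\cdot\widehat{ab}$. Let $h_1$ agree with $h_0$, except that $h_1(u)=ba$ when $\pi_eu=z$. We check that $h_1$ is FE. A filter keeping both $a$ and $b$ changes neither the test nor the output. After any other filter, the test fails and at most one of $a,b$ remains, so their order is immaterial.

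The programs $h_0\cdot W\cdot\mathsf{nub}$ and $h_1\cdot W\cdot\mathsf{nub}$ therefore lie in $L$. They are distinct, but differ only on lists with at least $k+1$ unique elements. This contradicts 1.

*Step 2: every $f\in L$ respects $\Gamma$.* Suppose $u\equiv_\Gamma v$ but $f(u)\not\equiv_\Gamma f(v)$. The lists $u$ and $v$ miss the same subset $Z$ of the finite set $D$. Append the same enumeration of $Z$ to both, obtaining $u'$ and $v'$. Then $u'\sim v'$ by (4).

Put $f'=f\cdot\pi_{X\setminus Z}$, so that $f'(u')=f(u)$ and $f'(v')=f(v)$. For each $x\in D$, the program $N_x=\mathsf{nub}\cdot\pi_x$ returns $[x]$ on both $u'$ and $v'$.

Suppose first that $\#_cf(u)\ne\#_cf(v)$ for some $c\in D$, and let $m$ be the smaller count. The program
$$R=\mathsf{nub}\cdot(\mathsf{delete}\ c)^m\cdot\pi_c\cdot f'$$
returns $[\,]$ on one of $u',v'$ and $[c]$ on the other. Choose $w$ over $D$ with $w\not\sim w-c$. Concatenate one program for each entry $x$ of $w$, using $R$ if $x=c$ and $N_x$ otherwise. The result sends $u',v'$ to $w,w-c$ in some order. This contradicts $u'\sim v'$.

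Otherwise, the projections of $f(u)$ and $f(v)$ to some edge $\{c,d\}$ are distinct anagrams. Composing $f'$ with a selector for $c,d$ gives a program that returns $cd$ on one of $u',v'$ and $dc$ on the other. Choose $p,q$ over $D$ with $p\,cd\,q\not\sim p\,dc\,q$. Surround this program with the programs $N_x$ spelling $p$ and $q$. Again we contradict $u'\sim v'$.

The graphs obtained from all pairs $e$ form the required $k$-cover. $\square$

Equation (3) also shows that these languages need no new amalgamation algorithm. One evaluates $f$ on the sublists chosen by the cover, projects the outputs to pairs, and glues the pairs as for an FE function.

**Example 5.3.** Every level of this hierarchy occurs. Let $3\le k\le|X|$ and choose a $k$-element set $D$ containing $a,b$. Consider all list functions that commute with $\pi_D$ and with $\pi_e$ for every pair $e\not\subseteq D$. They form a language containing the FEs, which is $k$-amalgamable by Theorem 5.2.

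This language contains $h_0=\mathsf{nub}\cdot\widehat{ab}$. It also contains the function that agrees with $h_0$ except for returning $ba$ on lists containing all of $D$. So it is not $(k-1)$-determined.

### 5.2 Maximality of the FEs

Example 5.3 singles out a particular set of values. Without such a preference, the hierarchy collapses.

**Theorem 5.4.** *A uniform language that contains every FE function and is $k$-determined for some $k$ consists exactly of the FE functions.*

**Proof:** We may assume $k\ge2$. For a pair $e$, take the finite set $D$ constructed in the proof of Theorem 5.2. It is defined from $L$ and $e$ alone, so every $\gamma\in G$ with $\gamma e=e$ preserves it. If some $y\in D$ lay outside $e$, uniformity would give such a $\gamma$ with $\gamma y\notin D$. Hence $D=e$, and
$$\pi_ef(w)=\pi_ef(\pi_ew)$$
for every $f\in L$, every list $w$ and every pair $e$.

Given $a$ and $w$, take $e=\{a,b\}$ with $b$ absent from $w$. This shows that $f$ has local counts, so it creates no new values. Therefore $\pi_e\cdot f=f\cdot\pi_e$ whenever $|e|\le2$. For any set $S$ and any pair $e$,
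$$\pi_e\cdot\pi_S\cdot f=\pi_{e\cap S}\cdot f=f\cdot\pi_{e\cap S}=\pi_e\cdot f\cdot\pi_S.$$
By Lemma 2.1, $f$ is FE. $\square$

For example, take any non-FE list function on $\mathbb Q$ that commutes with increasing bijections, as every comparison-based function does. Together with the FEs, it generates a language with the following defect. For every $k$, two distinct programs agree on all lists of length at most $k$.

Closure under concatenation is essential here. Consider the FEs together with all functions $f\cdot(\mathsf{take}\ 1)\cdot h$, where $f,h$ are FE. This class is closed under renaming. It is also closed under composition, since $\mathsf{take}\ 1$ equals $\mathsf{nub}$ on lists with at most one unique element. Each added function has the same output on $w$ as on $\pi_Sw$ whenever $S$ contains the first entry of $h(w)$, if there is one. Keeping that entry and one pair, or two such entries, shows that the class is 3-amalgamable.

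## 6 Conclusions and Further Work

The amalgamation theorem shows that a symmetry is sufficient for extrapolation. We have shown that it is also necessary in several settings where programs can be combined. Over infinitely many values, a polymorphic primitive in an extrapolating standard language must be an NFE away from length two. Among languages containing the FEs, determination by $k$ unique elements is equivalent to respecting a $k$-cover, and the only uniform example is the FEs themselves.

These results also constrain attempts to include ripple-carry addition. Give the columns of an addition labels from an infinite set, list them least significant first, and consider the function that keeps the columns receiving a carry. On columns that all generate a carry, this function is $\mathsf{tail}$. Theorem 4.6, applied to those columns, shows that no amalgamable language contains it. A theory covering this function must restrict the filters, give up a closure property, or let the size of the examples depend on the program.

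We have not classified all uniform standard languages that extrapolate. Theorem 3.6 shows that their members can only choose an FE function according to the bag of the input, and Example 4.8 shows that nontrivial choices are possible. Which choices are allowed? Likewise, Example 4.7 leaves open which duplicating polymorphic functions are amalgamable when combined with filters alone.

Finally, our arguments concern exact agreement. It would be useful to know whether a language that extrapolates approximately, on typical inputs, must be approximately equivariant.
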